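# ON NECESSARY AND SUFFICIENT MOLLIFIER CONDITIONS FOR DISCONTINUOUS STOCHASTIC OPTIMIZATION WITH SUBANALYTIC DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

Ermoliev and Norkin gave a necessary condition for a constrained local minimum of a discontinuous function in terms of gradients of its mollifications. We use the same gradients to characterize local minima. The criterion requires that, near the point and near its level, no constrained mollifier subgradient be directed towards the point.

The criterion is sufficient for every closed feasible set, provided that the objective is strongly lower semicontinuous along that set near the point. It is necessary when the feasible set is subanalytic, the objective is the integral over a box of a bounded subanalytic, almost surely lower semicontinuous sample function, and the mollifiers are regular. Gaussian mollifiers and dilations of smooth compactly supported densities are regular. Under both sets of assumptions the subgradients also determine the exact minimum of the objective on all small feasible spheres. Neither convexity nor a constraint qualification is needed.

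The main tool is a projection formula for mollifier subgradients of discontinuous expectations. Examples show that necessity can fail without subanalyticity or without regularity of the mollifiers.

## 1 Introduction

Failures, thresholds and switching rules make the performance of a stochastic system change abruptly. The expected cost may then be discontinuous, and its gradient, where it exists, carries no information about nearby jumps. One remedy is to perturb the decision at random. The averaged cost is smooth, and its gradient can be estimated from observed costs. This raises the question of how much these gradients say about the original problem

$$\min\{F(x)\mid x\in K\},\qquad K\subseteq R^n. \tag{1}$$

Ermoliev, Norkin and Wets [9] introduced mollifier subgradients as limits of gradients of the averages $F_k=F*\psi_k$. Ermoliev and Norkin [7, Theorem 4.3] treated constraints; see also their sequel [8]. Let $K$ be closed and convex, and let $F$ be lower semicontinuous (lsc) and locally integrable. Suppose that a local minimizer $x$ is a limit of continuity points $z^j\in K$ of $F$ with $F(z^j)\to F(x)$. Their theorem states that

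$$-\overline\partial_\psi F(x)\cap\overline N_K(x)\ne\emptyset. \tag{2}$$

This is a condition in the cosmic compactification of $R^n$. It means that, along a subsequence and for some $x^k\to x$, the vectors $-\nabla F_k(x^k)$ either converge to a normal vector of $K$ at $x$, or tend to infinity with a normal limiting direction.

Condition (2) is far from sufficient. It can hold on the whole boundary of a half-plane that contains no local minimizer (Example 3.1). Later work developed the numerical side, including constrained smoothing (Norkin, Pichler and Kozyriev [13]) and subsequential convergence to mollifier stationary points of Borel objectives (Miasojedow and Zakrzewski [11]). These results do not tell which stationary points are minimizers.

We give a criterion that does. It uses the set $\partial_\psi^KF(y)$ of limits of vectors in $\nabla F_k(y^k)+N_K(y^k)$, where $y^k\to y$ in $K$ and $F_k(y^k)\to F(y)$. The criterion is that, for some $\eta>0$,

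$$-\mu(y-x)\notin\partial_\psi^KF(y)\quad\text{whenever }\mu>0,\ y\in K,\ 0<|y-x|<\eta,\ F(y)<F(x)+\eta. \tag{3}$$

For any closed $K$, condition (3) implies local minimality if the continuity hypothesis of [7] holds at all feasible points near $x$. For subanalytic data and regular mollifiers, local minimality implies (3). Theorem 4.1 contains these statements, recovers (2), and gives an exact formula for the growth of $F$.

The idea of examining radial subgradients comes from tangency varieties. Phạm [16], following Barone-Netto, used it to characterize local minimizers and growth exponents of continuous semialgebraic functions through limiting subgradients. Related growth criteria are due to Drusvyatskiy and Ioffe [6]. Such arguments rest on the projection formula of Bolte, Daniilidis, Lewis and Shiota [1]: on suitable manifolds, the tangential part of a Clarke subgradient is the derivative of the restricted function.

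Our main task is to prove that this formula survives the smoothing of a discontinuous function. For locally Lipschitz functions, mollifier subgradients are Clarke subgradients ([9]; see Le [10] for a recent treatment). With jumps this inclusion is false, even for Gaussian smoothing (Example 3.2). Schechtman [18, Theorem 1.1] proved a projection formula for gradient limits of a family that is definable jointly in the point and the smoothing parameter and converges continuously. Theorem 3.1 below assumes neither property. Its proof combines Lipschitz stratifications (Mostowski, Parusiński [14], [15]) with the commutator technique of Friedrichs and of DiPerna and Lions [4].

Section 2 describes the class of problems. Section 3 introduces the subgradients and the projection formula. Section 4 contains the optimality criteria and examples showing their limits. Section 5 concludes, and the longer proofs are collected in the Appendix.

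## 2 Discontinuous Stochastic Systems

### 2.1 Failures and thresholds

Two models from [7] motivate our assumptions. In the first, a system is stopped at time $x$ unless it fails earlier, at a random time $\omega\in[0,T]$. The loss is $-c_px$ for $x<\omega$ and $c_f-c_p\omega$ otherwise. Sample losses have jumps, but at any fixed $x$ almost all of them are continuous.

In the second model, exceeding a critical load incurs a penalty:

$$F(x)=\mathbf E\sum_j c_j\,1\{\langle a_j(\omega),x\rangle>q_j\},\qquad c_j\ge0.$$

Here the sample functions are lsc. With finitely many scenarios the expectation is piecewise constant.

### 2.2 Subanalytic expectations

**Definition 2.1** *Problem (1) has subanalytic data if $K$ is closed and subanalytic and*

$$F(y)=\int_\Omega f(y,\omega)\,d\omega,$$

*where $\Omega$ is a compact box, $f:R^n\times\Omega\to R$ is bounded and has a subanalytic graph, and, for every $y$, the function $f(\cdot,\omega)$ is lsc at $y$ for almost every $\omega$.*

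By Fatou's lemma $F$ is lsc. The definition covers bounded lsc subanalytic functions that do not depend on $\omega$. Finitely many scenarios can be represented by subintervals of $[0,1]$, and a bounded subanalytic density on a box can be absorbed in $f$. Thus both models above are covered when their data are piecewise polynomial, after truncating the loss outside the region of interest.

We use standard facts about o-minimal structures (van den Dries and Miller [5]). Bounded subanalytic sets belong to the o-minimal structure of globally subanalytic sets. The word *definable* will refer to the larger o-minimal structure $R_{\mathrm{an},\exp}$. Both structures admit $C^1$ cell decomposition, curve selection and definable choice. A definable function of one variable is $C^1$, monotone and of constant sign on some interval $(0,\delta)$.

**Proposition 2.1** *(Comte, Lion and Rolin [3]; Cluckers and Miller [2]). Let $A$ be bounded and subanalytic, let $\Omega'$ be a compact box, and let $g:A\times\Omega'\to R$ be bounded with a subanalytic graph. Then $a\mapsto\int_{\Omega'}g(a,\omega)\,d\omega$ is a finite sum of finite products of globally subanalytic functions and logarithms of positive globally subanalytic functions.*

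Consequently, for subanalytic data, $F$ is definable on every ball. Moreover, every bounded subanalytic set has a finite partition into *subanalytic* $C^1$ cells on which $F$ is $C^1$. The function $F$ itself need not be subanalytic.

## 3 Mollifier Subgradients under Constraints

### 3.1 Classes of mollifiers

By *mollifiers* we mean probability densities $\psi_k$ on $R^n$ such that $\int_{|z|>\rho}\psi_k\to0$ for every $\rho>0$. We put $F_k=F*\psi_k$ and make the following assumptions throughout.

*The set $K$ is closed. The function $F:R^n\to R$ is lsc and locally integrable. Either the supports of $\psi_k$ shrink to the origin or $F$ is bounded. Each $F_k$ is $C^1$.*

Splitting the convolution into a small ball and its complement gives

$$y^k\to y\quad\Longrightarrow\quad\liminf_kF_k(y^k)\ge F(y), \tag{4}$$

and $F_k(y^k)\to F(y)$ if $F$ is continuous at $y$.

**Definition 3.1** *Mollifiers are regular if $\psi_k\in W^{1,1}(R^n)$ and*

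$$\kappa(T):=\sup_k\int\big(|z|\,|\nabla\psi_k(z)|-T\psi_k(z)\big)_+\,dz\longrightarrow0\qquad(T\to\infty).$$

For bounded $F$ such mollifiers automatically give $C^1$ averages, with $\nabla F_k=F*\nabla\psi_k$.

**Proposition 3.1** *(i) Let $\psi\in W^{1,1}(R^n)$ be a probability density with $\int|z||\nabla\psi|<\infty$. If $\theta_k\downarrow0$, the dilations $\psi_k=\theta_k^{-n}\psi(\cdot/\theta_k)$ are regular.*

*(ii) For regular mollifiers and measurable functions $0\le h_k\le b$, with $b$ constant, the following holds along any subsequence:*

$$\int h_k\psi_k\to0\quad\Longrightarrow\quad\int h_k(z)|z||\nabla\psi_k(z)|\,dz\to0.$$

**Proof.** In (i) the integral defining $\kappa(T)$ does not depend on $k$. It tends to zero by dominated convergence, since $\nabla\psi=0$ almost everywhere on $\{\psi=0\}$. In (ii) the last integral is at most $T\int h_k\psi_k+b\kappa(T)$. Let $k\to\infty$ and then $T\to\infty$. □

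In particular, Gaussian mollifiers and dilations of any compactly supported Lipschitz density are regular.

### 3.2 Constrained subgradients

Let $N_K(y)$ be the regular normal cone, that is, the polar of the tangent cone of $K$ at $y$ (Rockafellar and Wets [17]). For convex $K$ it is the usual normal cone. We write $B_\rho(y)$ for the closed ball of radius $\rho$ about $y$.

**Definition 3.2** *The function $F$ is strongly lsc along $K$ at $y\in K$ if there are continuity points $z^j\in K$ of $F$ with $z^j\to y$ and $F(z^j)\to F(y)$.*

This is the hypothesis of [7, Theorem 4.3]. By a diagonal argument it provides points

$$\tilde y^k\in K,\qquad\tilde y^k\to y,\qquad F_k(\tilde y^k)\to F(y). \tag{5}$$

**Definition 3.3** *A sequence $(y^k,w^k)$, indexed by an infinite set of integers $k$, is admissible at $y\in K$ if*

$$y^k\in K,\qquad y^k\to y,\qquad F_k(y^k)\to F(y),\qquad w^k\in\nabla F_k(y^k)+N_K(y^k).$$

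*The set $\partial_\psi^KF(y)$ consists of all finite limits of $w^k$ along admissible sequences.*

The next statement comes from the argument of Ermoliev and Norkin [7], with the gradient and the normal vector added before passing to the limit.

**Proposition 3.2** *Let $F$ be strongly lsc along $K$ at $y$, and let $\chi$ be $C^1$ near $y$. If $y$ is a local minimizer of $F-\chi$ on $K$, then $\nabla\chi(y)\in\partial_\psi^KF(y)$.*

**Proof.** Choose a small $\rho$ such that $y$ minimizes $F-\chi$ on $K\cap B_\rho(y)$. Let $y^k$ minimize $F_k-\chi+|\cdot-y|^2$ on this set. By (5) the upper limit of the minimal values is at most $F(y)-\chi(y)$. By (4), every cluster point $y'$ of $y^k$ satisfies

$$F(y')-\chi(y')+|y'-y|^2\le F(y)-\chi(y).$$

Hence $y^k\to y$, and then $F_k(y^k)\to F(y)$. For large $k$ the smooth optimality condition reads

$$\nabla\chi(y^k)-2(y^k-y)\in\nabla F_k(y^k)+N_K(y^k).\qquad\square$$

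**Example 3.1** Let $F(y)=\sqrt[3]{y_1}+y_2$ and $K=\{y\in R^2\mid y_1\ge0\}$. Take smooth mollifiers with shrinking supports. At any boundary point, $\nabla F_k=(b_k,1)$ with $b_k\to+\infty$. Thus (2) holds on the whole boundary, although there are no local minimizers. On the other hand, every vector of $\partial_\psi^KF(y)$ has second coordinate $1$.

### 3.3 A projection formula

Smoothing a jump can create subgradients that are absent from the usual subdifferentials.

**Example 3.2** Let $K=R^2$, and let $F$ equal $1$ on the open cusp $\{y\mid y_1>\sqrt{|y_2|}\}$ and $0$ elsewhere. The limiting normals of $\{F=0\}$ at the origin form the line $\{0\}\times R$, and this line is the Clarke subdifferential of $F$ there. The Gaussian averages $F_\theta$ of variance $\theta^2$ satisfy $F_\theta(0)\to0=F(0)$, $\partial_2F_\theta(0)=0$, and

$$\partial_1F_\theta(0)=\frac1{\pi\theta^2}\int_0^\infty e^{-(t+t^2)/(2\theta^2)}\,dt\longrightarrow\frac2\pi.$$

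So $(2/\pi,0)$ belongs to $\partial_\psi^KF(0)$ and is not a Clarke subgradient.

The next theorem shows that, on a suitable partition, all such additional components are normal to the pieces. We write $d_MF(y)$ for the differential of the restriction of $F$ to a manifold $M$.

**Theorem 3.1** *Let the data be subanalytic, and let $Q\subseteq K$ be bounded and subanalytic. There is a finite partition of $Q$ into subanalytic $C^1$ manifolds $M$, on each of which $F$ is $C^1$, with the following property.*

*For any regular mollifiers, any $y\in M$, any $e\in T_yM$ and any admissible sequence $(y^k,w^k)$ at $y$, there are vectors $e^k\to e$ such that $\langle w^k,e^k\rangle\to d_MF(y)e$. In particular,*

$$\langle w,e\rangle=d_MF(y)e\qquad\text{for all }w\in\partial_\psi^KF(y),\ e\in T_yM. \tag{6}$$

*If $|w^k|\to\infty$, every cluster point of $w^k/|w^k|$ is orthogonal to $T_yM$.*

The proof occupies Sections 6.1 and 6.2. The partition does not depend on the mollifiers.

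## 4 Constrained Discontinuous Optimization

### 4.1 Necessary and sufficient conditions

Fix $x\in K$.

**Definition 4.1** *For $0<r<\eta$, the set $\Lambda_\eta(r)$ of radial multipliers consists of all $s\in R$ such that*

$$s\,\frac{y-x}{r}\in\partial_\psi^KF(y)\quad\text{for some }y\in K\text{ with }|y-x|=r,\ F(y)<F(x)+\eta.$$

A *gauge* is a continuous function $\varphi:[0,r_0)\to R$ that is $C^1$ on $(0,r_0)$ and satisfies $\varphi(0)=0$. We compare two conditions:

$(G_\varphi)$ $\quad F(y)\ge F(x)+\varphi(|y-x|)$ for all $y\in K$ near $x$.

$(R_\varphi)$ $\quad$ There is $\eta\in(0,r_0)$ such that $s\ge\varphi'(r)$ for all $0<r<\eta$ and $s\in\Lambda_\eta(r)$.

For $\varphi=0$ these are local minimality and condition (3), respectively.

**Theorem 4.1** *Under the standing assumptions of Section 3.1, the following statements hold.*

*(a) If $x$ is a local minimizer and $F$ is strongly lsc along $K$ at $x$, then $0\in\partial_\psi^KF(x)$. For convex $K$ this inclusion implies (2).*

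*(b) If $F$ is strongly lsc along $K$ at all feasible points near $x$, then $(R_\varphi)$ implies $(G_\varphi)$ for every gauge.*

*(c) If the data are subanalytic and the mollifiers are regular, then $(G_\varphi)$ implies $(R_\varphi)$ for every definable gauge.*

*(d) Suppose that the assumptions of both (b) and (c) hold. Then $x$ is a local minimizer if and only if (3) holds for some $\eta>0$. Moreover, if $x$ is any nonisolated point of $K$ and $\eta>0$ is small enough, then for all sufficiently small $r>0$ the set $\Lambda_\eta(r)$ has a least element $\sigma(r)$, and*

$$\min\{F(y)\mid y\in K,\ |y-x|=r\}=F(x)+\int_0^r\sigma(t)\,dt. \tag{7}$$

The proof is in Section 6.3. Part (a) is essentially the result of [7], and part (b) is elementary. Parts (c) and (d) depend on Theorem 3.1. They show that the additional subgradients created by smoothing never lower the least radial multiplier near $x$.

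**Corollary 4.1** *Under the assumptions of (d), a nonisolated point $x$ of $K$ is a strict local minimizer if and only if $\sigma(r)>0$ for all small $r$. For every $\alpha>0$,*

$$\liminf_{y\to x,\ y\in K\setminus\{x\}}\frac{F(y)-F(x)}{|y-x|^\alpha}=\lim_{r\downarrow0}\frac{\sigma(r)}{\alpha r^{\alpha-1}}\in[-\infty,+\infty].$$

**Proof.** The proof of (d) identifies $\sigma$ with the derivative of the left side of (7), so $\sigma$ is definable. It therefore has constant sign near $0$, and the limit on the right exists. Apply (7) and l'Hôpital's rule. □

### 4.2 Stationary points of smoothed problems

In two cases the criterion can be stated directly for the smooth problems to which stochastic gradient methods are applied. Consider the stationarity condition for $F_k+\frac\mu2|\cdot-x|^2$ on $K$:

$$0\in\nabla F_k(y)+\mu(y-x)+N_K(y). \tag{8}$$

Let $\Sigma_k(\eta,\mu_0)$ be the set of $y\in K\cap B_\eta(x)$ that satisfy $F_k(y)\le F(x)+\eta$ and solve (8) for some $\mu\ge\mu_0$.

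**Theorem 4.2** *Let the data be subanalytic, and let $F$ be strongly lsc along $K$ at all feasible points near $x$. Assume one of the following:*

*(i) the mollifiers are regular and $F$ is continuous near $x$;*

*(ii) the mollifiers are dilations of a bounded, compactly supported density $\psi\in W^{1,1}(R^n)$ with a subanalytic graph.*

*Then $x$ is a local minimizer if and only if there is $\eta>0$ such that, for every $\mu_0>0$,*

$$\sup\{|y-x|\mid y\in\Sigma_k(\eta,\mu_0)\}\longrightarrow0\qquad(k\to\infty), \tag{9}$$

*where the supremum of the empty set is $0$.*

The proof is in Section 6.4. The argument behind (2) finds *some* solutions of (8) converging to $x$. By Theorem 4.2, local minimality means that *all* solutions in $\Sigma_k(\eta,\mu_0)$ converge to $x$. Case (ii) allows jumps of $F$ and includes the piecewise polynomial kernel of [11].

### 4.3 The role of the assumptions

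In the following examples the mollifiers are smooth and have shrinking supports. Unbounded functions may be truncated away from $x$.

**Example 4.1** *The level restriction in (3) is needed.* On $K=R$, let $F(y)=y$ for $y\ge0$ and $F(y)=1+y$ for $y<0$. The origin is a strict local minimizer. At every $y<0$, however, the subgradient $1$ is directed towards it.

**Example 4.2** *In (b), strong lower semicontinuity at $x$ alone is not enough.* On $K=R^2$, let $F(y)=|y|$, except that $F(t,0)=-t$ for $t>0$. This function is lsc and is continuous at $x=0$. Its averages are those of $|y|$. There are no admissible sequences at points of the exceptional ray, and $\Lambda_\eta(r)=\{1\}$. Thus (3) holds, but $0$ is not a local minimizer.

**Example 4.3** *In (c), smoothness cannot replace subanalyticity.* On $K=R$, the $C^\infty$ function $F(y)=e^{-1/y^2}(2+\sin y^{-3})$, $F(0)=0$, has a strict minimum at $0$. Its derivative is negative at $y=(2\pi j)^{-1/3}$ for large integers $j$. Hence (3) fails.

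**Example 4.4** *In (c), regularity of the mollifiers cannot be omitted.* Let $K$ be the closed unit disc and

$$F(y)=-\sqrt{\min\{1,\operatorname{dist}(y,K)\}}.$$

The data are semialgebraic, $F$ is continuous, and every feasible point is a minimizer. Let $\psi_\theta$ be the dilations of a smooth radial density supported in the unit disc. By symmetry, $\nabla(F*\psi_\theta)(y)=-b_\theta y$ for $|y|=1$. For small $\theta$,

$$b_\theta=\int_{|z|>1}\frac{\langle z,y\rangle}{2|z|\sqrt{|z|-1}}\,\psi_\theta(y-z)\,dz\ge\frac1{8\sqrt\theta}.$$

Fix orthonormal vectors $y,y^\perp$ and any vector $w=\alpha y+\beta y^\perp$. Put

$$y_\theta=\sqrt{1-\beta^2/b_\theta^2}\;y-(\beta/b_\theta)\,y^\perp,\qquad\tilde\psi_\theta(z)=\psi_\theta(z+y_\theta-y).$$

Since $y_\theta\to y$, the supports of $\tilde\psi_\theta$ shrink to the origin. Also $\nabla(F*\tilde\psi_\theta)(y)=-b_\theta y_\theta$, so for small $\theta$

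$$w-\nabla(F*\tilde\psi_\theta)(y)=\Big(\alpha+\sqrt{b_\theta^2-\beta^2}\Big)y\in N_K(y).$$

Now take boundary points $y^j\to x$ with $y^j\ne x$, and apply this construction to $y=y^j$, $w=x-y^j$. Interlace the resulting families into one sequence with shrinking supports, using each $j$ infinitely often. For these mollifiers $x-y^j\in\partial_\psi^KF(y^j)$ for every $j$, and (3) fails.

## 5 Conclusions

For subanalytic stochastic problems whose objective is strongly lsc along the feasible set, first derivatives of regular mollifications determine local optimality and the exact local growth of the objective. This holds in the presence of jumps and for nonconvex constraints. Examples 4.3 and 4.4 show that the equivalence does not extend to all the functions and mollifiers admitted in [7].

The criteria are qualitative. We do not estimate $\eta$ or the rate in (9), and we do not give an efficient way to examine all radial multipliers. General unbounded distributions of $\omega$ are not covered. Neither are expectation constraints whose feasible sets fail to be subanalytic.

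## 6 Appendix

### 6.1 Lipschitz fields and volumes of fibres

We use the existence of Lipschitz stratifications in the sense of Mostowski, together with their extension property.

**Proposition 6.1** *(Parusiński [14], [15]; see also Nguyen and Valette [12]). Let $X\subset R^q$ be compact and subanalytic, and let finitely many subanalytic subsets of $X$ be given. There are closed subanalytic sets*

$$X=X^q\supseteq\dots\supseteq X^0\supseteq X^{-1}=\emptyset$$

*such that each $X^j\setminus X^{j-1}$ is empty or a smooth $j$-dimensional manifold. Its finitely many connected components are called strata. Each given subset is a union of strata. If $W$ is compact and $X^{j-1}\subseteq W\subseteq X^j$, every Lipschitz vector field on $W$ tangent to the strata extends to a Lipschitz vector field on $X$ tangent to the strata.*

A stratification of the space of decisions and random parameters would give a vector field depending on both. We need a field on the decision space alone. To obtain one, we shrink the fibres by an additional variable, as in the standard deformation to the normal cone.

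**Lemma 6.1** *Let $A_1,A_2\subset R^n$ and $E^+,E^-\subset R^n\times R^p$ be bounded subanalytic sets. Put*

$$G^\pm(z)=\operatorname{vol}_p\{u\mid(z,u)\in E^\pm\}.$$

*Then $A_1$ has a finite partition into smooth subanalytic manifolds $S$ with the following property. For every $y\in S$ and $e\in T_yS$, there are a bounded Lipschitz vector field $V$ on $R^n$ and a constant $C$ such that $V(y)=e$, the flow of $V$ preserves $A_2$, and*

$$\Big|\int G^\pm\langle V,\nabla\phi\rangle\,dz\Big|\le C\int G^\pm|\phi|\,dz\qquad\text{for all }\phi\in W^{1,1}(R^n). \tag{10}$$

**Proof.** Choose closed balls $B\subset R^n$ and $B'=B_a(0)\subset R^p$ with $A_i\subseteq B$ and $E^\pm\subseteq B\times B'$. Put $q=n+p+1$ and $X=B\times B'\times[0,1]$. Apply Proposition 6.1 to $X$ and its subsets

$$\hat E^\pm=\{(z,tu,t)\mid(z,u)\in E^\pm,\ 0<t<1\},$$

$$Y=B\times B'\times\{0\},\qquad Z=B\times\{0\}\times\{0\},\qquad A_i\times\{0\}\times\{0\}.$$

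The strata in $A_1\times\{0\}\times\{0\}$ give the required partition.

*Construction of the field.* Let $y\in S$, $e\in T_yS$ and $j=\dim S$. Prescribe the value $(e,0,0)$ at $(y,0,0)$ and the value $0$ on $X^{j-1}$. This field is Lipschitz because the point has positive distance from $X^{j-1}$. Extend it to $X$ by Proposition 6.1, and then to a bounded Lipschitz field $\hat V$ on $R^q$, with Lipschitz constant $L$. Its flow $\hat\Phi_\tau$ is $e^{L|\tau|}$-Lipschitz.

By tangency and uniqueness of integral curves, the set of times that a trajectory spends in a given stratum is open. The set of times spent in $X$ is therefore both open and closed. Since $R$ is connected, a trajectory starting in a stratum stays in $X$, and hence in that stratum, for all time. So the flow preserves all the listed subsets.

Let $V(z)$ be the $R^n$-component of $\hat V(z,0,0)$, and let $\Phi_\tau$ be its flow. Invariance of $Z$ gives

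$$\hat\Phi_\tau(z,0,0)=(\Phi_\tau(z),0,0),\qquad z\in B.$$

Thus $V(y)=e$, and $\Phi_\tau$ preserves $B$ and $A_2$.

*Comparison of volumes.* Fix a sign and omit it. Let $\nu$ be the measure $G(z)\,dz$, which is concentrated on $B$. For compact $A\subset R^n$ and $0<\epsilon\le1$, put

$$\hat E(A,\epsilon)=\{(z,u',t)\in\hat E\mid z\in A,\ t<\epsilon\}.$$

By Fubini's theorem,

$$\operatorname{vol}_q\hat E(A,\epsilon)=\frac{\epsilon^{p+1}}{p+1}\,\nu(A). \tag{11}$$

Fix $\tau$ and a compact $A\subseteq B$, and write $\lambda=e^{L|\tau|}$. A point $(z,tu,t)\in\hat E$ is at distance $t$ from $Y$ and at distance at most $(a+1)t$ from $(z,0,0)$. Its image under $\hat\Phi_\tau$ therefore has last coordinate at most $\lambda t$. The $R^n$-component of the image is within $\lambda(a+1)t$ of $\Phi_\tau(z)$. Hence, for $\lambda\epsilon\le1$,

$$\hat\Phi_\tau\big(\hat E(A,\epsilon)\big)\subseteq\hat E(A_\epsilon,\lambda\epsilon),$$

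where $A_\epsilon$ is the closed $\lambda(a+1)\epsilon$-neighborhood of $\Phi_\tau(A)$. The inverse map $\hat\Phi_{-\tau}$ increases volumes by a factor of at most $\lambda^q$. So (11) yields

$$\nu(A)\le\lambda^{q+p+1}\nu(A_\epsilon).$$

Let $\epsilon\downarrow0$, and apply the same argument to $-\tau$ and $\Phi_\tau(A)$. With $C=L(q+p+1)$ we obtain

$$e^{-C|\tau|}\nu(A)\le\nu(\Phi_\tau(A))\le e^{C|\tau|}\nu(A).$$

By inner regularity this holds for all Borel sets. Thus the image of $\nu$ under $\Phi_\tau$ has a density between $e^{-C|\tau|}$ and $e^{C|\tau|}$ with respect to $\nu$. For $\phi\in C_c^1(R^n)$ it follows that

$$\Big|\int(\phi\circ\Phi_\tau-\phi)\,d\nu\Big|\le(e^{C|\tau|}-1)\int|\phi|\,d\nu.$$

Dividing by $|\tau|$ and letting $\tau\to0$ gives (10) for such $\phi$. Since $G$ and $V$ are bounded, (10) extends to $W^{1,1}$ by density. □

### 6.2 Proof of Theorem 3.1

We use induction on $d=\dim Q$. For $d=0$ the set is finite, and we take $e^k=0$.

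Let $d>0$. By Proposition 2.1, partition $Q$ into finitely many subanalytic $C^1$ cells on which $F$ is $C^1$. It suffices to prove the assertion on each $d$-dimensional cell $M$ outside a subanalytic set of smaller dimension. The induction hypothesis then applies to what remains of $Q$.

*Step 1: the partition.* After a permutation of coordinates,

$$M=\{(z',h(z'))\mid z'\in O\},$$

where $O\subset R^d$ is open and $h$ is subanalytic and $C^1$. Choose an open ball $B_0$ containing the closure of $Q$, and put

$$U=(O\times R^{n-d})\cap B_0,\qquad\pi(z',z'')=(z',h(z')).$$

For $d=n$ the map $\pi$ is the identity. The function $F\circ\pi$ is $C^1$ on $U$ and equals $F$ on $M$. Define

$$g(z,\omega)=f(z,\omega)-f(\pi(z),\omega),\qquad E^\pm=\{(z,\omega,t)\in U\times\Omega\times R\mid0<t<\pm g(z,\omega)\}.$$

The sets $E^\pm$ are bounded and subanalytic. Their fibre volumes over $z$ satisfy

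$$G:=G^+-G^-=1_U(F-F\circ\pi),\qquad H:=G^++G^-=1_U\int_\Omega|g(\cdot,\omega)|\,d\omega.$$

Apply Lemma 6.1 with $A_1=M$ and $A_2=K\cap B_0$. Leave the pieces of dimension less than $d$ to the induction. Every other piece is relatively open in $M$ and has the same tangent spaces.

Fix $y$ in such a piece and $e\in T_yM$. Let $V$ be the field given by the lemma, with Lipschitz constant $L$. Fix regular mollifiers and an admissible sequence at $y$, and write

$$w^k=\nabla F_k(y^k)+v^k,\qquad v^k\in N_K(y^k).$$

Put $e^k=V(y^k)$, so that $e^k\to e$. For large $k$ the trajectory of $V$ through $y^k$ lies in $K$. Both $e^k$ and $-e^k$ are then tangent to $K$ at $y^k$, and so

$$\langle v^k,e^k\rangle=0. \tag{12}$$

*Step 2: the averages of $H$ tend to zero.* We use the identity behind Scheffé's lemma:

$$\Delta(z):=\int_\Omega|f(z,\omega)-f(y,\omega)|\,d\omega=F(z)-F(y)+\beta(z),$$

$$\beta(z):=2\int_\Omega\big(f(y,\omega)-f(z,\omega)\big)_+\,d\omega.$$

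The function $\beta$ is bounded. By almost sure lower semicontinuity and dominated convergence, $\beta(z)\to0$ as $z\to y$. Since the sequence is admissible,

$$(\Delta*\psi_k)(y^k)=F_k(y^k)-F(y)+(\beta*\psi_k)(y^k)\to0.$$

The restriction of $F$ to $M$ is continuous, so the same identity gives $\Delta(\pi(z))\to0$ as $z\to y$. Now $0\le H\le\Delta+1_U\,\Delta\circ\pi$, and all these functions are bounded. Therefore

$$(H*\psi_k)(y^k)\to0. \tag{13}$$

*Step 3: the commutator.* Put $\phi_k(z)=\psi_k(y^k-z)$. Then

$$\langle\nabla(G*\psi_k)(y^k),e^k\rangle=-\int G(z)\langle V(y^k)-V(z),\nabla\phi_k(z)\rangle\,dz-\int G\langle V,\nabla\phi_k\rangle\,dz.$$

Using $|G|\le H$ and (10), we get

$$\big|\langle\nabla(G*\psi_k)(y^k),e^k\rangle\big|\le L\int H(y^k-z)\,|z|\,|\nabla\psi_k(z)|\,dz+C\,(H*\psi_k)(y^k). \tag{14}$$

Both terms tend to zero, by (13) and Proposition 3.1(ii).

*Step 4: the remaining terms.* Choose $P\in C_c^1(R^n)$ equal to $F\circ\pi$ near $y$. Then $J=F-G-P$ is bounded and vanishes on some ball $B_{2\rho}(y)$. For large $k$,

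$$|\nabla(J*\psi_k)(y^k)|\le\frac{\sup|J|}{\rho}\int_{|z|>\rho}|z|\,|\nabla\psi_k(z)|\,dz.$$

This tends to zero by Proposition 3.1(ii). Also $\nabla(P*\psi_k)(y^k)\to\nabla P(y)$. Together with (12) and (14), these limits give

$$\langle w^k,e^k\rangle\to\langle\nabla P(y),e\rangle=d_MF(y)e.$$

If $w^k\to w$, this is (6). If $|w^k|\to\infty$, division by $|w^k|$ gives the last assertion. □

### 6.3 Proof of Theorem 4.1

**(a)** Proposition 3.2 with $\chi=0$ gives $x^k\to x$ and $v^k\in N_K(x^k)$ with $\nabla F_k(x^k)+v^k\to0$. For convex $K$ the normal cone mapping has a closed graph. If a subsequence of the gradients converges to $g$, then $-g\in N_K(x)$. Otherwise their norms tend to infinity, and a subsequence of their directions converges to some $g$. Along it, $v^k/|\nabla F_k(x^k)|\to-g\in N_K(x)$. In both cases (2) holds.

**(b)** Suppose that $(G_\varphi)$ fails, and fix $\eta\in(0,r_0)$. The function

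$$\tilde F(y)=F(y)-F(x)-\varphi(|y-x|)$$

is lsc near $x$ and vanishes at $x$. Choose $\rho<\eta$ so that $\tilde F>-1$ on $B_\rho(x)$, $\varphi<\eta$ on $[0,\rho]$, and $F$ is strongly lsc along $K$ on $K\cap B_\rho(x)$. There is $z\in K$ with $|z-x|<\rho$ and $\tilde F(z)<0$. For a large integer $j\ge2$, the function $\chi(y)=(|y-x|/\rho)^j$ satisfies

$$\tilde F(z)+\chi(z)<0. \tag{15}$$

Let $y$ minimize $\tilde F+\chi$ on $K\cap B_\rho(x)$, and put $r=|y-x|$. The minimal value is negative, while $\tilde F+\chi$ is zero at $x$ and positive on the boundary sphere. Hence $0<r<\rho$ and $F(y)<F(x)+\eta$. Proposition 3.2 gives

$$\varphi'(r)-jr^{j-1}/\rho^j\in\Lambda_\eta(r).$$

This multiplier is less than $\varphi'(r)$. Since $\eta$ was arbitrary, $(R_\varphi)$ fails.

**(c)** Apply Theorem 3.1 to $Q=K\cap B_1(x)$. Suppose that $(R_\varphi)$ fails. Then there are feasible points $y^i\to x$ and numbers $s_i$ such that, with $r_i=|y^i-x|>0$,

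$$s_i(y^i-x)/r_i\in\partial_\psi^KF(y^i),\qquad s_i<\varphi'(r_i),\qquad\limsup_iF(y^i)\le F(x).$$

By lower semicontinuity, $F(y^i)\to F(x)$. We may assume that all $y^i$ lie in one manifold $M$ of the partition.

Let $\Gamma$ be the set of $y\in M$ with $0<|y-x|<r_0$ for which some $s<\varphi'(|y-x|)$ satisfies

$$d_MF(y)e=s\,\frac{\langle y-x,e\rangle}{|y-x|}\qquad\text{for all }e\in T_yM.$$

This set is definable, and by (6) it contains the points $y^i$. Apply curve selection to the graph of $F|_\Gamma$ at $(x,F(x))$. We obtain a definable $C^1$ curve $\gamma:(0,\delta)\to\Gamma$ with $\gamma(t)\to x$ and $F(\gamma(t))\to F(x)$ as $t\downarrow0$.

The definable function $r(t)=|\gamma(t)-x|$ is positive and tends to zero, so $r'(t)>0$ for small $t$. Let $s(t)$ be a number associated with $\gamma(t)$ in the definition of $\Gamma$. Then

$$\frac d{dt}\big[F(\gamma(t))-\varphi(r(t))\big]=\big(s(t)-\varphi'(r(t))\big)\,r'(t)<0.$$

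The expression in brackets tends to $F(x)$ as $t\downarrow0$. It is therefore less than $F(x)$ for small $t>0$, and $(G_\varphi)$ fails.

**(d)** The equivalence follows from (b) and (c) with $\varphi=0$.

Let $x$ be nonisolated, and denote the left side of (7) by $m(r)$. The set of distances from $x$ to points of $K\cap B_1(x)$ is definable and accumulates at $0$. It therefore contains an interval $(0,\delta)$. The minimum $m(r)$ is attained there, and $m$ is definable. After decreasing $\delta$, the function $m$ is $C^1$ and monotone.

There are points $z^j\in K\setminus\{x\}$ with $z^j\to x$ and $F(z^j)\to F(x)$. Indeed, Definition 3.2 provides them unless its sequence is eventually equal to $x$. In that case $F$ is continuous at $x$, and any sequence in $K\setminus\{x\}$ converging to $x$ will do. Together with lower semicontinuity, this gives $m(0+)=F(x)$.

Thus $\varphi=m-F(x)$, with $\varphi(0)=0$, is a definable gauge, and $(G_\varphi)$ holds by construction. By (c), for every small enough $\eta$,

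$$\Lambda_\eta(r)\subseteq[m'(r),+\infty),\qquad0<r<\eta.$$

Now let $y$ attain $m(r)$, where $r$ is small. Then $F(y)<F(x)+\eta$, and $y$ is a local minimizer of $F-m(|\cdot-x|)$ on $K$. Proposition 3.2 gives $m'(r)\in\Lambda_\eta(r)$. Hence $\sigma(r)=m'(r)$. Since $m$ is monotone and $m(0+)=F(x)$, integration gives (7). □

### 6.4 Proof of Theorem 4.2

**Sufficiency.** Suppose that $x$ is not a local minimizer, and fix $\eta>0$. Choose $\rho$, $z$, $j$ and $\chi$ as in (15), with $\varphi=0$. Let $y^k$ minimize $F_k+\chi$ on $K\cap B_\rho(x)$. By (5) at $z$, the upper limit of the minimal values is less than $F(x)$.

By (4), a subsequence converges to a point $y$ with $F(y)+\chi(y)<F(x)$. Thus $0<|y-x|<\rho$. For large $k$ in this subsequence, $F_k(y^k)<F(x)$ and (8) holds at $y^k$ with

$$\mu_k=j\,|y^k-x|^{j-2}/\rho^j.$$

These numbers have a positive limit. So (9) fails for some $\mu_0>0$.

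**Necessity in case (i).** Let $x$ be a local minimizer, and take the partition of $K\cap B_1(x)$ given by Theorem 3.1. For each piece $M$, the points $y\in M\setminus\{x\}$ with $y-x\perp T_yM$ do not accumulate at $x$. Otherwise curve selection would give a curve of such points tending to $x$, along which the distance to $x$ would be constant and positive.

Choose $\eta_0<1$ so that $B_{\eta_0}(x)$ contains no such points, $F$ is continuous at all points of this ball, and (3) holds with $\eta_0$. The last requirement can be met by Theorem 4.1(c). Fix $\eta<\eta_0$.

If (9) fails, a subsequence of points $y^k\in\Sigma_k(\eta,\mu_0)$ converges to some $y\ne x$, with multipliers $\mu_k\to\mu\in[\mu_0,+\infty]$. By continuity, $F_k(y^k)\to F(y)\le F(x)+\eta$. So $(y^k,-\mu_k(y^k-x))$ is admissible at $y$. A finite $\mu$ contradicts (3). If $\mu=+\infty$, Theorem 3.1 gives $y-x\perp T_yM$ for the piece containing $y$, which is also impossible.

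**Necessity in case (ii).** Here the smoothed family is itself definable, as in the setting of Schechtman [18]. Indeed, by Proposition 2.1,

$$u(y,\theta)=\int\!\!\int_\Omega f(y-\theta z,\omega)\,\psi(z)\,d\omega\,dz$$

is definable on $B_2(x)\times(0,1]$, and $F_k=u(\cdot,\theta_k)$.

Let $\mathcal P$ be the definable set of triples $(y,\theta,\mu)$ with $y\in K\cap B_1(x)$, $0<\theta\le1$, $\mu>0$ and

$$0\in\nabla_yu(y,\theta)+\mu(y-x)+N_K(y).$$

With $\inf\emptyset=+\infty$, put

$$D(y,c,\mu_0,\theta)=\min\Big\{1,\ \inf\{|y'-y|+|u(y',\theta)-c|\ :\ (y',\theta,\mu)\in\mathcal P,\ \mu\ge\mu_0\}\Big\}.$$

This function is bounded and definable, so it has a limit as $\theta\downarrow0$. Let $\mathcal T$ be the definable set of $(y,c,\mu_0)$ with $y\ne x$ and $\mu_0>0$ for which that limit is zero. Every such triple has $y\in K$ and, by (4), $F(y)\le c$.

Suppose that for every $\eta\in(0,1)$ relation (9) fails for some $\mu_0$. Passing to subsequences gives triples in $\mathcal T$ with $|y-x|\le\eta$ and $F(y)\le c\le F(x)+\eta$. By lower semicontinuity their first two components tend to $(x,F(x))$ as $\eta\downarrow0$. Curve selection and definable choice now give a definable $C^1$ curve

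$$(\gamma(t),c(t),\mu_0(t))\in\mathcal T,\quad0<t<\delta,\qquad\gamma(t)\to x,\quad c(t)\to F(x)\quad(t\downarrow0).$$

We may assume that $r(t)=|\gamma(t)-x|$ is strictly increasing.

On the set of $(t,\theta)$ where $D(\gamma(t),c(t),\mu_0(t),\theta)<1$, choose definably a pair $y(t,\theta)$, $\mu(t,\theta)$ that attains the infimum up to $\theta$. For each $t$ this choice is defined for all small $\theta$, and

$$y(t,\theta)\to\gamma(t),\qquad u(y(t,\theta),\theta)\to c(t)\qquad(\theta\downarrow0).$$

By cell decomposition, after decreasing $\delta$, there is a continuous positive function $b$ such that $y$ is $C^1$ and $\partial_t|y-x|^2$ has constant sign on

$$\{(t,\theta)\mid0<t<\delta,\ 0<\theta<b(t)\}.$$

That sign is positive, because $r$ is strictly increasing.

Fix $0<t_1<t_2<\delta$ and $\theta<\min_{[t_1,t_2]}b$. Put $\underline\mu=\min_{[t_1,t_2]}\mu_0>0$. The curve $y(\cdot,\theta)$ lies in $K$, so its velocity is orthogonal to the regular normal cone. Hence, on $[t_1,t_2]$,

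$$\frac d{dt}u(y(t,\theta),\theta)=-\frac{\mu(t,\theta)}2\,\partial_t|y-x|^2\le-\frac{\underline\mu}2\,\partial_t|y-x|^2.$$

Integrating and letting $\theta\downarrow0$ gives

$$c(t_2)-c(t_1)\le-\frac{\underline\mu}2\big(r(t_2)^2-r(t_1)^2\big)<0.$$

So $c$ is strictly decreasing, and $F(\gamma(t))\le c(t)<F(x)$ for all small $t>0$. Therefore $x$ is not a local minimizer. □
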